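# Residual Depth Sufficiency Beyond First Order: An Exact Criterion and the Number of Blocks That Decides It

Claude

*Autonomous unpublished manuscript*

## Abstract

If one newly inserted residual block cannot lower the loss of a trained network, can several? Liu et al. (2026) characterized depth saturation at first order. We characterize it at all orders, for stacks of $K$ standard residual blocks with the same frozen features. The zero stack is locally optimal exactly when the activation gradient is orthogonal to an explicit space $\mathcal T_K$, where $\mathcal T_1$ is the residual tangent space. For a nonconvex downstream loss, optimality includes a quadratic penalty on the hidden-state displacement. When orthogonality fails, one gradient step from a function-preserving initialization lowers the loss. We also determine how many blocks decide saturation for all depths. The number is two for normalized analytic blocks and for tanh, sigmoid or softplus blocks, and three for GELU or SiLU blocks. For ReLU blocks with input weights $W$ on $M$ samples, it is $\min\{1+\operatorname{rank}W,\lfloor\log_2(M+1)\rfloor\}$. Each number is optimal.

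## 1 Introduction

A residual block with zero output can be inserted into a trained network without changing its predictions. Liu et al. (2026, Theorem 1) proved that a gradient step from this initialization lowers the loss if and only if the conditional activation gradient has a nonzero projection onto the block's tangent space. They note that their theorem does not exclude higher-order improvements.

This gap matters for depth in particular. At the zero initialization, $K$ copies of a block have the same tangent space as one copy, so a first-order test cannot see anything gained by composition. A network may be a local minimizer with one added block and still be improvable with two.

We close this gap for the common feature families. Our tool is the *cancelling stack*: a sequence of small blocks whose composition is exactly the identity. We prove that the last-block derivatives at cancelling $K$-stacks span every displacement that a small $K$-stack can produce. The all-orders question then reduces to gradient tests, with no increase in the number of blocks.

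We make three contributions. First, we extend the saturation theorem from one block at first order to $K$ blocks at all orders (Theorem 1). Second, we compute the spaces in the criterion (Theorem 2). Third, we find the optimal number of blocks that decides saturation at every depth (Theorem 3 and Proposition 1). For smooth blocks with an injective input map, vanishing of the conditional activation gradient becomes an exact certificate, without the realizability assumption of Liu et al. (2026, Theorem 2).

## 2 Related Work

Function-preserving growth goes back to Chen et al. (2016) and Wei et al. (2016). Krishnanunni et al. (2025) choose the position and initialization of one new layer through an eigenvalue problem. These methods construct useful insertions, but do not certify that no stack is useful.

Bartlett et al. (2018) show, for squared loss, that near-identity compositions have no suboptimal critical points in function space, although they can have them in parameter space. Kawaguchi et al. (2019) show that a local minimum is optimal over the span of the derivatives at nearby parameters giving the same outputs. Our necessity argument uses their principle. The new step is to construct enough such parameters for this span to contain all nearby displacements, which makes the condition sufficient as well.

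Control theory gives interpolation theorems for deep residual networks (Cuchiero et al. 2020; Tabuada and Gharesifard 2021). Marcotte and Bruna (2026) need only two frozen attention blocks, reused over a task-dependent number of layers. Our bounds count the layers themselves. With $r$ frozen features and a bias, reaching an open set of $M$-point configurations takes at least $M/(r+1)$ layers by a dimension count. Saturation is decided far below that depth.

Three proof ingredients are classical in spirit. Lemma 2 is a Fourier argument of the kind used for universal approximation and conditional moment tests (Bierens 1990; Hornik 1991; Stinchcombe and White 1998). Our cancelling stacks adapt additive coupling layers (Dinh et al. 2015) and the sequential inversion of triangular maps. Lemma 3 is a relation of Varchenko and Gelfand (1987), and Lemma 5 adapts the usual induction for the distance of Reed–Muller codes.

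The closest results are those of Cheng et al. (2026), who show that first-order non-degeneracy suffices for an improving insertion, and Liu et al. (2026), who prove the first-order converse. For the blocks studied here, the latter theorem is the case $K=1$ of Theorem 1.

## 3 Problem Setup, Assumptions, and Notation

### 3.1 Problem Setup

Let $(x,y)\sim\mathcal D$. Fix an insertion candidate, which splits the trained model as $f_{\rm top}\circ f_{\rm bot}$. Let $z=f_{\rm bot}(x)\in\mathbb R^N$ have law $\mu$, and put $L(\zeta,y)=\ell(f_{\rm top}(\zeta),y)$ for the loss $\ell$. We allow $\mathcal D$ to be an empirical distribution, so each statement covers both the population and a fixed sample.

A standard block with an output bias is
$$T_V(\zeta)=\zeta+V\psi(\zeta),\qquad \psi=(\psi_0,\dots,\psi_r)^\top,\quad \psi_0\equiv1,\quad V\in\mathbb R^{N\times(r+1)}.$$
The features $\psi$ are frozen. For a *stack* $\theta=(V_1,\dots,V_K)$, define
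$$F_\theta=T_{V_K}\circ\dots\circ T_{V_1},\qquad \Delta_\theta=F_\theta-\mathrm{id},\qquad \Phi_K(\theta)=\mathbb E\,L(F_\theta(z),y).$$
The stack is *cancelling* if $F_\theta=\mathrm{id}$ on all of $\mathbb R^N$.

### 3.2 Assumptions

**Assumption 1 (Regularity).** The state $z$ is bounded and $\mathbb EL(z,y)$ is finite. There are $\rho>0$, $\beta\ge0$ and a square-integrable random variable $B$ such that, almost surely, $L(\cdot,y)$ is differentiable at $z$ with gradient $q$, and for all $\|u\|\le\rho$,
$$|L(z+u,y)-L(z,y)|\le B\|u\|,$$
$$L(z+u,y)\ge L(z,y)+q^\top u-\tfrac\beta2\|u\|^2.\tag{1}$$

On a finite sample, this holds whenever $L$ is $C^2$ near the hidden states. For convex $\ell$, one can take $\beta=0$ if $f_{\rm top}$ is affine. The same is true on a finite sample if $f_{\rm top}$ is a ReLU network with no zero pre-activation there.

**Assumption 2 (Update).** As in Liu et al. (2026), the first optimizer step is $\eta\,d(g)$ for a gradient $g$, where $d(0)=0$ and $\langle g,d(g)\rangle<0$ for $g\ne0$.

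**Assumption 3 (Features).** The features $\psi_1,\dots,\psi_r$, with $r\ge1$, belong to one of three families. In the last two, $p_j(\zeta)=w_j^\top\zeta+b_j$ with $w_j\neq0$, and $W$ has rows $w_j^\top$.

- **(N) Normalized.** $\psi_j(\zeta)=\phi_j\big(P\zeta/\sqrt{\epsilon_0+\|P\zeta\|^2}\big)$, where $\epsilon_0>0$ and $P\neq0$ is linear. The $\phi_j$ are real-analytic on the range of $P$ and not all constant. This includes RMSNorm or LayerNorm followed by any nonconstant analytic subnetwork.
- **(S) Smooth.** $\psi_j=\sigma(p_j)$, where $\sigma$ is real-analytic on $\mathbb R$ and some derivative of $\sigma$ is integrable and not identically zero. This includes tanh, sigmoid and softplus, which are injective, and GELU and SiLU, which are not. Here we set $P=W$.
- **(R) ReLU.** $\psi_j=\max\{p_j,0\}$, and there is $\gamma>0$ with $|p_j(z)|\ge\gamma$ almost surely for all $j$. On a finite sample, this says only that no point lies on a kink.

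The weights need not be generic, and $r$ may exceed $N$. We call every $K\ge1$ *covered*, with one exception: $K=2$ in family (S) when $\sigma$ is not injective and the rows of $W$ are linearly dependent.

### 3.3 Notation

**Growth values.** Let $\mathcal H=L_2(\mu;\mathbb R^N)$ and $m=\mathbb E[q\mid z]\in\mathcal H$. For a function $X$ of $z$, let $\mathcal H[X]$ be the subspace of $X$-measurable elements. Define
$$\mathcal T_{K,\varepsilon}=\overline{\operatorname{span}}\{\Delta_\theta:\|\theta\|<\varepsilon\},\qquad \mathcal T_K=\bigcap_{\varepsilon>0}\mathcal T_{K,\varepsilon},\qquad \mathcal V_K=\|\Pi_Km\|_{\mathcal H},$$
where $\Pi_K$ projects orthogonally onto $\mathcal T_K$. Thus $\mathcal V_1$ is the growth value of Liu et al.

**Last-block gradients.** Let $F_\theta^-$ be the composition of the first $K-1$ blocks, and let $\theta[U]$ be $\theta$ with $V_K$ replaced by $V_K+U$. Put
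$$C(\theta)=\mathbb E\big[q\,\psi(F_\theta^-(z))^\top\big],$$
$$\mathcal C_{K,\varepsilon}=\overline{\operatorname{span}}\{U\psi\circ F^-_\theta:\ U\in\mathbb R^{N\times(r+1)},\ \theta\text{ cancelling},\ \|\theta\|<\varepsilon\}.$$
Prepending a zero block shows that $\mathcal T_{K,\varepsilon}$, $\mathcal C_{K,\varepsilon}$ and $\mathcal V_K$ are nondecreasing in $K$.

**Gates.** In family (R), let $s_j=\mathbf 1\{p_j(z)>0\}$ and $s=(s_1,\dots,s_r)$. For $A\subseteq\{1,\dots,r\}$, let $s_A=\prod_{j\in A}s_j$. Define
$$\mathcal A_K=\operatorname{span}\{s_A\psi_j:\ 0\le j\le r,\ |A|\le K-1\}\subseteq L_2(\mu),$$
with $\mathcal A_0=\{0\}$ and $\mathcal A_\infty=\bigcup_K\mathcal A_K$.

**Saturation.** The candidate is *$K$-saturated* if $\theta=0$ is a local minimizer of
$$\Phi_K(\theta)+\tfrac\beta2\|\Delta_\theta\|_{\mathcal H}^2.$$
For $\beta=0$, this is ordinary local minimality of the risk. For nonconvex losses, no criterion in terms of $m$ can describe unpenalized minimality. Indeed, with $y=z$, the losses $\|\zeta-y\|^2$ and $e^{-\|\zeta-y\|^2}$ both have $m=0$, and the zero stack locally minimizes only the first.

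## 4 Residual Depth Saturation at All Orders

### 4.1 Main Theorem: The Exact Boundary for $K$ Blocks

**Theorem 1 (All-orders saturation).** *Under Assumptions 1–3, the following are equivalent for every covered $K$.*

1. *$\mathcal V_K>0$.*
2. *Every neighborhood of $0$ contains a cancelling $K$-stack $\theta$ with $C(\theta)\ne0$.*
3. *Every neighborhood of $0$ contains a cancelling $K$-stack $\theta$ such that $\Phi_K\big(\theta[\eta\,d(C(\theta))]\big)<\Phi_K(0)$ for all sufficiently small $\eta>0$.*
4. *The candidate is not $K$-saturated.*

*Moreover, all sufficiently small $\theta$ satisfy*
$$\Phi_K(0)-\Phi_K(\theta)\le\mathcal V_K\|\Delta_\theta\|_{\mathcal H}+\tfrac\beta2\|\Delta_\theta\|^2_{\mathcal H}.\tag{2}$$

The boundary therefore depends neither on the optimizer nor on the choice of $\beta$ in (1). Item 3 concerns the unpenalized risk, and the equivalence of items 1–3 does not use (1). When $\beta=0$ and $\mathcal V_K=0$, no nearby stack has lower risk, whether it is sought by first-order, higher-order or stochastic methods.

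### 4.2 The Displacement Spaces of Common Architectures

**Theorem 2 (Cancelling stacks span all displacements).** *Suppose $z$ is bounded and Assumption 3 holds. For every covered $K$ and all sufficiently small $\varepsilon>0$,*
$$\mathcal C_{K,\varepsilon}=\mathcal T_{K,\varepsilon}=\mathcal T_K.$$
*For $K=1$ this space is $\{V\psi\}$. For $K\geq2$ it is given by the table.*

| Features | Blocks | $\mathcal T_K$ |
|---|---|---|
| (N), or (S) with injective $\sigma$ | $K\ge2$ | $\mathcal H[Pz]$ |
| (S) | $K\ge3$ | $\mathcal H[Pz]$ |
| (S) with independent rows of $W$ | $K=2$ | closure of $\sum_{j=1}^r\mathcal H[(p_j,\psi)]$ |
| (R) | $K\geq2$ | $(\mathcal A_K)^N$ |

For ReLU, $K$-saturation is thus equivalent to the finite system
$$\mathbb E[s_A\,q\,\psi^\top]=0\qquad\text{for all }|A|\le K-1.$$
The equation with $A=\varnothing$ is the first-order criterion. Each additional block tests one more degree of interaction among the gates.

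### 4.3 The Number of Blocks That Decides Saturation

Let $M\in\mathbb N\cup\{\infty\}$ be the size of the support of $\mu$, and define
$$K_*=\begin{cases}2&\text{for (N), and for (S) with injective }\sigma,\\ 3&\text{for (S) with non-injective }\sigma,\\ \min\{1+\operatorname{rank}W,\ \lfloor\log_2(M+1)\rfloor\}&\text{for (R).}\end{cases}$$

**Theorem 3 (Decisive depth).** *Under Assumptions 1 and 3, the following are equivalent.*

1. *The candidate is $K_*$-saturated.*
2. *The candidate is $K$-saturated for every $K\ge1$.*
3. *$\mathbb E[q\mid Pz]=0$ in families (N) and (S), or $\mathbb E[q\psi^\top\mid s]=0$ in family (R).*

If $P$ is injective, item 3 reads $m=0$. For RMSNorm, this holds even with a single nonconstant feature. For ReLU, the first-order cross-gradient must vanish separately on every activation region.

**Corollary 1 (Random probes and global optimality).** *Consider families (N) and (S).*

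1. *There is a finite-dimensional analytic family of cancelling $K_*$-stacks, depending only on $\psi$, with the following property. If the candidate is not $K$-saturated for some $K$, then $C(\theta)\ne0$ for almost every member of the family.*
2. *If $L(\cdot,y)$ is convex and the candidate is $K_*$-saturated, then $\mathbb EL(z+g(Pz),y)\ge\mathbb EL(z,y)$ for every locally bounded measurable $g$. In particular, $0$ is a global minimizer of every $\Phi_K$.*

Logarithmic depth for ReLU remains necessary when the features are trained.

**Corollary 2 (Trainable ReLU features).** *In family (R), give each block its own trainable input weights and biases, initialized at $(W,b)$. The zero-output stack locally minimizes the penalized objective in all parameters if and only if*
$$\mathbb Eq=0\quad\text{and}\quad\mathbb E[s_A\,q\,(1,z^\top)]=0\ \text{ for }1\le|A|\le K.$$
*For every $n\ge2$, there is a sample of size $2^n$ on which the least improvable $K$ is $n-1$.*

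## 5 Extremal Examples

In this section, $\mu$ is uniform on a finite set, $L(\zeta,y)=\frac12\|\zeta-y\|^2$, and $y=z-m(z)$. This realizes any prescribed signal $m$ with $\beta=0$, so saturation means ordinary local minimality. We write $u$ for a fixed nonzero vector.

### 5.1 Optimality of the Decisive Depth

**Proposition 1.** *In each of the following cases, there is a sample on which the candidate is $(K_*-1)$-saturated but not $K_*$-saturated:*

1. *every feature map in (N), or in (S) with injective $\sigma$;*
2. *every non-injective $\sigma$ in (S), with $W=I_2$ and $b=0$;*
3. *family (R) with $W=I_n$ and $b=0$, for every $n\ge1$ and every finite $M\ge3$.*

*Proof.* By Theorem 1, we need $m\perp\mathcal T_{K_*-1}$ and $m\not\perp\mathcal T_{K_*}$.

(1) Take $r+2$ points with distinct values of $Pz$. Then $\dim\mathcal T_1\le N(r+1)$, while $\mathcal T_2=\mathcal H$ has dimension $N(r+2)$. Choose a nonzero $m\perp\mathcal T_1$.

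(2) Choose $c_0\ne c_1$ with $\sigma(c_0)=\sigma(c_1)$. On the four points $(c_i,c_k)$, set $m=(-1)^{i+k}u$. Since $\psi$ is constant on this sample, $\mathcal T_2$ consists of the sums $g_1(z_1)+g_2(z_2)$. These are orthogonal to $m$, whereas $\mathcal T_3=\mathcal H$.

(3) Put $K=K_*-1$, so that $1\le K\le n$ and $2^{K+1}-1\le M$. For $E\subseteq\{1,\dots,K\}$ and $c\in\{1,2\}$, let $z_{E,c}\in\mathbb R^n$ equal $c$ on $E$ and $-1$ elsewhere. Only $z_{\varnothing,1}$ and $z_{\varnothing,2}$ coincide, so there are $2^{K+1}-1$ points. Add points with nonzero coordinates until there are $M$. Define
$$\nu=\sum_E(-1)^{|E|}\big(2\delta_{z_{E,1}}-\delta_{z_{E,2}}\big),\qquad m(z)=\nu(\{z\})\,u.$$
The points $z_{E,1}$ and $z_{E,2}$ have the same gates, and $\psi_j(z_{E,2})=2\psi_j(z_{E,1})$ for $j\geq1$. Hence $\int s_A\psi_j\,d\nu=0$ for $j\geq1$ and all $A$. Also, $\int s_A\,d\nu=\sum_{E\supseteq A}(-1)^{|E|}$ is nonzero exactly when $A=\{1,\dots,K\}$. Thus $m\perp\mathcal T_K$ and $m\not\perp\mathcal T_{K+1}$. ∎

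The smallest ReLU example has states $-1,1,2$ and signal $1,-2,1$.

### 5.2 A Hypothesis on the Features Is Necessary

**Proposition 2.** *For $N=1$ and $\psi(\zeta)=(1,e^\zeta)^\top$, there is a three-point sample with $\mathcal V_2>0$ that is $K$-saturated for every $K$.*

*Proof.* On three distinct points, $1,e^z,e^{2z}$ are linearly independent. Choose $\kappa>0$ with $\|c+ae^z\|_{\mathcal H}^2\ge\kappa(c^2+a^2)$ for all $a,c$. Choose $m\perp1,e^z$ with $\langle m,e^{2z}\rangle=-\kappa$.

For blocks $\zeta\mapsto\zeta+c_k+v_ke^\zeta$, put $\alpha_k=v_ke^{c_1+\dots+c_{k-1}}$, $c=\sum c_k$ and $a=\sum\alpha_k$. Then $F_\theta-c$ is the composition of the maps $\zeta\mapsto\zeta+\alpha_ke^\zeta$, so
$$\Delta_\theta=c+ae^z+\tfrac12(a^2-\|\alpha\|^2)e^{2z}+O(\|\alpha\|^3).$$
Therefore, near zero,
$$\Phi_K(\theta)-\Phi_K(0)=\langle m,\Delta_\theta\rangle+\tfrac12\|\Delta_\theta\|_{\mathcal H}^2\ge\tfrac\kappa2(c^2+\|\alpha\|^2)-O\big((|c|+\|\alpha\|)^3\big)\geq0.$$
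On the other hand, $c_1=c_2=0$ and $\alpha=(t,-t)$ give $-\Delta_\theta/t^2\to e^{2z}$ as $t\to0$. Hence $e^{2z}\in\mathcal T_2$ and $\mathcal V_2>0$. ∎

Thus Theorem 1 does not extend to all analytic features.

## 6 Conclusion

For the three feature families, a projection of the activation gradient decides local saturation at all orders. Two or three smooth blocks settle the question for every depth. ReLU blocks need logarithmically many in the worst case, and we found the exact count.

The results concern one insertion location at a time and an unconstrained output matrix, so they do not cover output weights shared across tokens or pixels. We leave open ReLU populations with mass arbitrarily near a kink, and the one uncovered case $K=2$ in Section 3.2. We give no lower bound on the size of the improvement when $\mathcal V_K>0$.

## A Preliminary Identities

**Lemma 1 (Last-block derivative).** *If $\theta$ is cancelling, then $\Delta_{\theta[U]}=U\psi\circ F_\theta^-$. Consequently, $\mathcal C_{K,\varepsilon}\subseteq\mathcal T_{K,\varepsilon}$. Under Assumption 1,*
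$$\Phi_K(\theta[\eta U])=\Phi_K(0)+\eta\langle C(\theta),U\rangle_F+o(\eta),\qquad \langle C(\theta),U\rangle_F=\langle m,U\psi\circ F_\theta^-\rangle_{\mathcal H}.$$

*Proof.* The last block is affine in $V_K$, so $F_{\theta[U]}=F_\theta+U\psi\circ F^-_\theta$. If $\|\theta\|<\varepsilon$, then $\|\theta[\eta U]\|<\varepsilon$ for small $\eta$, which gives the inclusion. Since $\psi(F_\theta^-(z))$ is bounded, the difference quotients of the loss are dominated by a constant multiple of $B$. Dominated convergence gives the expansion, and conditioning on $z$ gives the last identity. ∎

**Lemma 2 (Shifts determine conditional means).** *Let $X\in\mathbb R^k$ be a bounded random vector and $h$ an integrable random vector. Each of the following implies $\mathbb E[h\mid X]=0$.*

*(a) $\mathbb E[he^{i\xi^\top X}]=0$ for all $\xi$ in a nonempty open set.*

*(b) $\mathbb E[h\,g(X+a)]=0$ for all $a$ near $0$, where $g:\mathbb R^k\to\mathbb R$ is real-analytic and some partial derivative $\partial^\alpha g$ is integrable and not identically zero.*

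*Proof.* (a) The expectation is entire in $\xi$ because $X$ is bounded, so it vanishes everywhere. Uniqueness of Fourier transforms of finite measures gives $\mathbb E[h\mathbf 1\{X\in E\}]=0$ for all Borel $E$.

(b) The function $g$ extends holomorphically to a neighborhood of each compact subset of $\mathbb R^k$. Hence $a\mapsto\mathbb E[h\,g(X+a)]$ is real-analytic and vanishes everywhere. Differentiating gives $\mathbb E[h\,\partial^\alpha g(X+a)]=0$. Taking Fourier transforms in $a$ and using Fubini's theorem,
$$\widehat{\partial^\alpha g}(\xi)\;\mathbb E[he^{i\xi^\top X}]=0.$$
The first factor is continuous and not identically zero, so (a) applies. ∎

The next two lemmas concern family (R). Call an index set $A$ *independent* if $(w_j)_{j\in A}$ is linearly independent.

**Lemma 3 (Gate relations).** *Every $s_A$ is almost surely a linear combination of the $s_{A'}$ with $A'\subseteq A$ independent.*

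*Proof.* Suppose $A$ is dependent. Then $\sum_{j\in E}\lambda_jw_j=0$ for some nonempty $E\subseteq A$ and nonzero $\lambda_j$. The function $\sum_{j\in E}\lambda_jp_j$ is constant, and after a change of sign the constant is at most $0$. Its terms therefore cannot all be positive. Since $p_j(z)\ne0$ almost surely,
$$\prod_{j\in E:\,\lambda_j>0}s_j\prod_{j\in E:\,\lambda_j<0}(1-s_j)=0.$$
Expand and multiply by $s_{A\setminus E}$. This expresses $s_A$ through proper subsets of $A$, and induction finishes the proof. ∎

**Lemma 4 (One block cancels a chain).** *Let $A$ be independent with $|A|=n\ge1$, and let $0\le j\le r$. Then $u\,s_A\psi_j\in\mathcal C_{n+1,\varepsilon}$ for all $u\in\mathbb R^N$ and $\varepsilon>0$.*

*Proof.* **Ordering.** Put $w_0=0$ and $j_0=j$. We list $A$ as $j_1,\dots,j_n$ so that
$$w_{j_k}\notin\operatorname{span}\{w_{j_i}:0\le i\le k-2\}\qquad(1\le k\le n).\tag{3}$$
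If $w_j$ is zero or lies outside the span of $(w_i)_{i\in A}$, any order works. Otherwise, expand $w_j$ in that basis.

- If exactly one coefficient is nonzero, list its index first. The span in (3) then lies in $\operatorname{span}\{w_{j_1},\dots,w_{j_{k-1}}\}$, so (3) holds.
- If at least two coefficients are nonzero, list two such indices last. Then both $(w_{j_0},\dots,w_{j_{n-1}})$ and $(w_{j_0},\dots,w_{j_{n-2}},w_{j_n})$ are independent, so (3) holds.

By (3), there are vectors $v_k$ with $w_{j_k}^\top v_k=1$ and $w_{j_i}^\top v_k=0$ for $i\le k-2$.

**Cancellation.** For small $t\in\mathbb R^n$ and any $\zeta^{(0)}\in\mathbb R^N$, apply the $n$ blocks
$$\zeta^{(k)}=\zeta^{(k-1)}+t_kv_k\,\psi_{j_{k-1}}(\zeta^{(k-1)}).$$
Put $\kappa_k=1+t_kw_{j_{k-1}}^\top v_k>0$. Block $k$ multiplies $p_{j_{k-1}}$ by $\kappa_k$ where it is positive, and leaves it unchanged elsewhere. It therefore multiplies $\psi_{j_{k-1}}$ by $\kappa_k$. This also holds for the constant feature, for which $\kappa_k=1$.

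Each later block moves along a vector orthogonal to $w_{j_{k-1}}$. Hence
$$\psi_{j_{k-1}}(\zeta^{(n)})=\kappa_k\,\psi_{j_{k-1}}(\zeta^{(k-1)}).$$
Summing the increments gives
$$\zeta^{(0)}=\zeta^{(n)}-\sum_{k=1}^n\frac{t_k}{\kappa_k}\,v_k\,\psi_{j_{k-1}}(\zeta^{(n)}).$$
The right side is a single block applied to $\zeta^{(n)}$. Appending that block gives a cancelling $(n+1)$-stack, which tends to $0$ as $t\to0$.

**Extracting the monomial.** Take $\zeta^{(0)}=z$. By definition, $u\,\psi_{j_n}(\zeta^{(n)})\in\mathcal C_{n+1,\varepsilon}$ for all small $t$. The margin keeps all gates fixed, so
$$\psi_{j_k}(\zeta^{(k)})=s_{j_k}p_{j_k}(\zeta^{(k-1)})+t_k\,s_{j_k}\,\psi_{j_{k-1}}(\zeta^{(k-1)}),$$
and all these quantities are polynomials in $t$ with coefficients in $L_2(\mu)$. The first term on the right does not involve $t_k$. By induction, the coefficient of $t_1\cdots t_n$ in $\psi_{j_n}(\zeta^{(n)})$ is $s_A\psi_j$. The coefficients of a polynomial lie in the span of its values on any nonempty open set, which proves the claim. ∎

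## B Proof of the All-Orders Saturation Theorem

We use Theorem 2, which is proved independently in Appendix C.

*Proof of Theorem 1.* By Lemma 1, $m\perp\mathcal C_{K,\varepsilon}$ exactly when $C(\theta)=0$ for all cancelling $\theta$ with $\|\theta\|<\varepsilon$. Since $\mathcal C_{K,\varepsilon}=\mathcal T_K$ for all small $\varepsilon$, items 1 and 2 are equivalent.

Let $\theta$ be cancelling. If $C(\theta)\ne0$, Lemma 1 and Assumption 2 show that the step $\eta\,d(C(\theta))$ lowers $\Phi_K$ by $c\eta+o(\eta)$ with $c>0$. If $C(\theta)=0$, the step is zero. Hence items 2 and 3 are equivalent. The penalty along this step is $O(\eta^2)$ by Lemma 1, so item 2 also implies item 4.

For small $\theta$, continuity and boundedness give $\|\Delta_\theta(z)\|\le\rho$ almost surely, and Theorem 2 gives $\Delta_\theta\in\mathcal T_K$. Taking expectations in (1),
$$\Phi_K(\theta)+\tfrac\beta2\|\Delta_\theta\|_{\mathcal H}^2\ge\Phi_K(0)+\langle\Pi_Km,\Delta_\theta\rangle_{\mathcal H}.$$
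Cauchy–Schwarz gives (2). If $\mathcal V_K=0$, this inequality is $K$-saturation, so item 4 implies item 1. ∎

## C Proof of the Displacement-Space Theorem

*Proof of Theorem 2.* The case $K=1$ follows from the definitions. For $K\geq2$, let $\mathcal E$ be the space in the table. By Lemma 1, it suffices to show
$$\mathcal T_{K,\varepsilon}\subseteq\mathcal E\subseteq\mathcal C_{K,\varepsilon}$$
for all small $\varepsilon$.

**First inclusion for (N) and (S).** Both $\psi(\zeta)$ and $PT_V(\zeta)$ depend only on $P\zeta$. By induction, $\Delta_\theta\in\mathcal H[Pz]$ for every stack. For $K=2$ in (S), the second block has features $\sigma(p_j+w_j^\top V_1\psi)$, each a function of $(p_j,\psi)$. This proves the first inclusion in the first three rows.

For the second inclusion, we take $h\in\mathcal H$ orthogonal to $\mathcal C_{K,\varepsilon}$ and show $h\perp\mathcal E$. Orthogonality gives
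$$\mathbb E[h\,\psi_j(F_\theta^-(z))]=0\tag{4}$$
for all $j$ and all small cancelling stacks with at most $K$ blocks. Write $\tau_a(\zeta)=\zeta+a$, which is a block.

**Second inclusion for (N).** Identify the range of $P$ isometrically with $\mathbb R^k$. Let $\mathcal N(x)=x/\sqrt{\epsilon_0+\|x\|^2}$, and put $g=\phi_j\circ\mathcal N$ for a nonconstant $\phi_j$. The image of $\mathcal N$ is the open unit ball, so $g$ is analytic, bounded and nonconstant.

The map $\mathcal N$ is the restriction to $c=\sqrt{\epsilon_0}$ of $(x,c)\mapsto x/\|(x,c)\|$, which is homogeneous of degree zero. Hence its derivatives of order $i$ are $O((1+\|x\|)^{-i})$. The chain rule gives the same bounds for $g$, since every derivative of $\phi_j$ is bounded on the unit ball. All derivatives of $g$ of order $k+1$ are therefore integrable. They do not all vanish, because $g$ is not a polynomial.

For the cancelling pair $(\tau_a,\tau_{-a})$, equation (4) reads $\mathbb E[h\,g(Pz+Pa)]=0$ for small $a$. Lemma 2(b) gives $\mathbb E[h\mid Pz]=0$.

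**Second inclusion for (S).** Reindex so that $w_1,\dots,w_n$ is a basis of the row space of $W$. Choose $v$ with $w_n^\top v=1$ and $w_i^\top v=0$ for $1\le i<n$. Define the block
$$S_t(\zeta)=\zeta+v\sum_{i=0}^{n-1}t_i\psi_i(\zeta).$$
It leaves $\psi_0,\dots,\psi_{n-1}$ unchanged, so $S_{-t}\circ S_t=\mathrm{id}$. The map $\tau_{-a}\circ S_{-t}$ is also a single block. Thus the following stacks, listed in order of application, are cancelling:
$$(S_t,\ S_{-t}),\qquad(\tau_a,\ S_t,\ \tau_{-a}\circ S_{-t}).\tag{5}$$

Take $a=0$ if $K=2$, and any small $a$ if $K\ge3$. Put $\alpha_i=w_i^\top a$ and
$$X^a=\big(\sigma(p_1+\alpha_1),\dots,\sigma(p_{n-1}+\alpha_{n-1}),\ p_n+\alpha_n\big).$$
Equation (4) with $j=n$ becomes
$$\mathbb E\Big[h\,\sigma\Big(X^a_n+\sum_{i=1}^{n-1}t_iX^a_i+t_0\Big)\Big]=0\qquad\text{for all small }t.$$
Apply Lemma 2(b) in the variable $t_0$. It shows that $h$ has conditional mean zero given $X_n^a+\sum_{i=1}^{n-1} t_iX_i^a$. Hence $\mathbb E[he^{i\xi^\top X^a}]=0$ for $\xi=\lambda(t_1,\dots,t_{n-1},1)$, with $\lambda\in\mathbb R$ and $t$ small. These $\xi$ contain a nonempty open set, so Lemma 2(a) gives
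$$\mathbb E[h\mid X^a]=0.\tag{6}$$
The three claims about (S) now follow.

- If $\sigma$ is injective, $X^0$ and $Wz$ generate the same $\sigma$-algebra. Then (6) gives $\mathbb E[h\mid Wz]=0$.
- If the rows are independent, then $n=r$ and any index can be placed last. Then (6) with $a=0$ gives $\mathbb E[h\mid p_j,\psi]=0$ for every $j$.
- If $K\ge3$, then (6) gives $\mathbb E[h\prod_{i=1}^n\sigma(p_i+\alpha_i)]=0$ for all small $\alpha\in\mathbb R^n$. Choose $k$ with $\sigma^{(k)}$ integrable and nonzero. The analytic function $\prod_i\sigma(x_i)$ has the integrable nonzero derivative $\prod_i\sigma^{(k)}(x_i)$. Lemma 2(b) gives $\mathbb E[h\mid p_1,\dots,p_n]=0$, that is, $\mathbb E[h\mid Wz]=0$.

**Family (R).** Let $z^{(k)}$ be the state after $k$ blocks. For small $\varepsilon$, the margin ensures that every $z^{(k)}$ has the same gates as $z$. For $j\ge1$,
$$\psi_j(z^{(k)})=\psi_j(z)+s_jw_j^\top(z^{(k)}-z).\tag{7}$$
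Since $s_j\mathcal A_k\subseteq\mathcal A_{k+1}$, induction gives $z^{(k)}-z\in(\mathcal A_k)^N$. This is the first inclusion.

By Lemma 3, $(\mathcal A_K)^N$ is spanned by the functions $u\,s_A\psi_j$ with $A$ independent and $|A|\le K-1$. These lie in $\mathcal C_{K,\varepsilon}$, by the zero stack if $A=\varnothing$ and by Lemma 4 otherwise. ∎

## D Proof of the Decisive-Depth Theorem and Its Corollaries

In family (R), the $s_A$ span all functions of $s$. Hence a scalar function $h$ is orthogonal to $\mathcal A_\infty$ exactly when $\mathbb E[h\psi\mid s]=0$.

**Lemma 5 (Support of an undetected signal).** *Let $\mu$ have finite support. If $h\perp\mathcal A_K$ and $h\not\perp\mathcal A_\infty$, then $h$ is nonzero at no fewer than $2^{K+1}-1$ points.*

*Proof.* Call such an $h$ *$K$-hidden*. Call it *$K$-balanced* if, in addition, there is an index $i\geq1$ such that $\psi_i>0$ on the support of $h$ and $\mathbb E[hs_A\psi_i]=0$ for all $|A|\le K$. We prove by induction that $K$-hidden functions have support size at least $2^{K+1}-1$, and $K$-balanced ones at least $2^{K+1}$.

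A $0$-hidden function is nonzero. If it is balanced, $\mathbb E[h\psi_i]=0$ forces at least two support points.

Let $h$ be $K$-hidden with $K\ge1$. The vectors $\mathbb E[h\psi\mathbf 1\{s=e\}]$, for $e\in\{0,1\}^r$, are not all zero, and they sum to $\mathbb E[h\psi]=0$. At least two are therefore nonzero. Choose a gate $k$ on which two such patterns differ, and put
$$h^+=hs_k,\qquad h^-=h(1-s_k).$$
These functions have disjoint supports. Both are orthogonal to $\mathcal A_{K-1}$, and each retains one of the two patterns. So both are $(K-1)$-hidden.

The function $h^+$ is $(K-1)$-balanced with index $k$, because $\mathbb E[h^+s_A\psi_k]=\mathbb E[hs_A\psi_k]=0$ for $|A|\le K-1$. The support of $h$ thus has at least $2^K+(2^K-1)$ points.

If $h$ is $K$-balanced with index $i$, then $\mathbb E[h(1-s_k)s_A\psi_i]=0$ for $|A|\le K-1$. So $h^-$ is also $(K-1)$-balanced, and the support of $h$ has at least $2^K+2^K$ points. ∎

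*Proof of Theorem 3.* In families (N) and (S), Theorem 2 gives $\mathcal T_K=\mathcal H[Pz]$ for all $K\ge K_*$.

In family (R), Lemma 3 gives $\mathcal A_K=\mathcal A_\infty$ when $K\ge1+\operatorname{rank}W$. Lemma 5 gives the same equality when $M<2^{K+1}-1$, which holds for $K\ge\lfloor\log_2(M+1)\rfloor$. Hence $\mathcal T_K=(\mathcal A_\infty)^N$ for all $K\ge K_*$.

Every $K\ge K_*$ is covered. By Theorem 1, with $d(g)=-g$, saturation at any such $K$ is equivalent to item 3. Saturation at smaller $K$ follows by setting blocks to zero. ∎

*Proof of Corollary 1.* (1) Use the pairs $(\tau_a,\tau_{-a})$ in (N), and the stacks (5) of length $K_*$ in (S). The matrix $C(\theta)$ is real-analytic in the parameters $a$ and $t$. If it vanishes identically, Appendix C with $h=m$ gives $\mathbb E[q\mid Pz]=0$, and Theorem 3 gives saturation for every $K$. Otherwise its zero set has Lebesgue measure zero.

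(2) Convexity gives $L(z+g(Pz),y)\ge L(z,y)+q^\top g(Pz)$. The last term has mean zero by Theorem 3. Every $\Delta_\theta$ has the form $g(Pz)$. ∎

*Proof of Corollary 2.* Let $\mathcal B_K$ be the span of $1$, $s_A$ and $s_Az_i$ over $1\le|A|\le K$ and $1\le i\le N$. The stated equations say that $m\perp(\mathcal B_K)^N$.

Near the initialization, no gate changes. Applying (7) with each block's own weights shows that the displacement lies in $(\mathcal B_K)^N$. Inequality (1) then gives sufficiency.

Conversely, suppose the initialization is a local minimizer. Give all blocks common input parameters $(W',b')$ near $(W,b)$, and zero outputs. The objective is unchanged, so this point is also a local minimizer. Theorems 1 and 2 for these frozen features give $\mathbb Eq=0$ and
$$\mathbb E\big[q\,s_As_j\,(w_j'^\top z+b_j')\big]=0\qquad(|A|\le K-1,\ 1\le j\le r).$$
Since $(w'_j,b'_j)$ ranges over an open set, the stated equations follow.

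For the example, use the loss of Section 5 with $W=I_n$, $b=0$, $z$ uniform on $\{\pm1\}^n$, and $m=z_1\cdots z_n\,u$. Here $s_i=(1+z_i)/2$, so $\mathcal B_K$ consists of polynomials of degree at most $K+1$. These are orthogonal to $z_1\cdots z_n$ when $K\le n-2$. The function $s_1\cdots s_{n-1}z_n\in\mathcal B_{n-1}$ is not. ∎
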